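\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}

\title{Learning Shortest Paths from a Biased Simulator\\ at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A planner wants a shortest path in a network with edge set $E$. A simulator reports every edge cost with a bias that is smooth over a similarity graph, and real measurements are noisy and expensive. Matsypura, Pan and Wang (2026) bound the number of measurements by roughly $|E|L_{\max}\Sigma^2\Delta^{-2}\log(|E|/\delta)$, where $L_{\max}$ is the largest number of edges on a path, $\Sigma^2$ the total noise variance, and $\Delta$ the optimality gap. We replace the factor $|E|\log(|E|/\delta)$ by $L_{\max}+\log(1/\delta)$, plus an iterated logarithm. For an $\eps$-optimal path we obtain the rate $L_{\max}\Sigma^2\eps^{-2}(L_{\max}+\log(1/\delta))$ and show that it is minimax optimal up to a constant. We also quantify the value of the simulator. For every network and similarity graph, $L_{\max}\Sigma^2\eps^{-2}$ can be replaced by the value of a convex design problem, which also bounds every algorithm from below. Earlier design-based methods pay the logarithm of the number of paths and, for exact identification, a further factor $\log(1/\Delta)$. We cap these factors at $L_{\max}$ and $\log(2L_{\max})$. The noise needs only a finite variance.
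\end{abstract}

\section{Introduction}
\label{sec:intro}

Routing decisions are often planned in a simulator and then checked in the field. The simulator covers the whole network at almost no cost, but its errors are systematic. Field measurements are unbiased, but each one must be paid for. If similar roads have similar simulator errors, a few measurements should calibrate many edges. The planner then needs to know how many to buy and where to take them.

\citet{mpw} formalize this problem by assuming that the bias has Laplacian seminorm at most $B$ on an edge-similarity graph. Their main sample-complexity result (Theorem~4 there) states that the algorithm \textsc{A-ESP} finds the shortest path with probability $1-\delta$ within
\begin{equation}
\label{eq:old}
C\,\frac{|E|\,L_{\max}\,\Sigma^2}{\kappa_-\Delta^2}\Bigl(\lambda B^2+\kappa_+\log\frac{2|E|}{\delta}\Bigr)
\end{equation}
measurements. Here $\lambda$ is a regularization weight and $\kappa_-\le\kappa_+$ are calibration constants. For equal noise levels, \eqref{eq:old} is quadratic in $|E|$. It is smallest as $\lambda\to0$, so it shows no benefit from smoothness, and it comes with no lower bound.

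This paper gives upper and lower bounds in terms of one quantity, $\rho(\cP,\eps)$: the cost of the cheapest allocation of measurements that, together with smoothness, determines each difference of two path costs to within $\eps$. For $\eps$ below the noise level, we find an $\eps$-optimal path with
\begin{equation}
\label{eq:new}
C\bigl(\rho(\cP,\eps/C)+L_{\max}\bigr)\bigl(\min\{L_{\max},\log|\cP|\}+\log(1/\delta)\bigr)
\end{equation}
measurements, where $\cP$ is the set of paths. On every network and similarity graph, $\rho(\cP,2\eps)\log(1/(4\delta))$ measurements are necessary in the worst case. On some networks the extra factor $L_{\max}$ is necessary too. Always $\rho(\cP,\eps)\le2L_{\max}\Sigma^2/\eps^2$, and with a good simulator $\rho$ need not grow with $|E|$. For exact identification with an unknown gap, we improve \eqref{eq:old} by a factor of about $|E|/L_{\max}$ and prove an instance-dependent bound.

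Our approach avoids estimating all paths accurately at once. We first compress the Laplacian estimator into a few averages of edges, which we call probes, by grouping the trajectories of a random walk on the similarity graph. We then re-measure each probe in proportion to how much the currently attractive paths rely on it. The estimates stay accurate on the optimal path and are accurate on average over the paths we inspect. This suffices both to choose a path and to eliminate competitors.

Section~\ref{sec:review} discusses earlier work, and Section~\ref{sec:setup} gives the model. Section~\ref{sec:est} constructs the probes and the sampling rule. Sections~\ref{sec:pac} and~\ref{sec:exact} apply them to near-optimal and to exactly optimal paths. Section~\ref{sec:lower} contains the lower bounds. The proofs are in the Appendix.

\section{Related Work}
\label{sec:review}

\subsection{Combinatorial Pure Exploration}

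Without a similarity graph, our problem is combinatorial pure exploration \citep{chen14}. For finding a single $\eps$-good arm, median elimination \citep{evendar} removes the logarithm that a union bound would introduce. \citet{zhou} do the same for the total value of $k$ arms, and \citet{chen16} for bases of a matroid. Their rate coincides with our worst-case rate, but their arguments rely on exchange properties that paths lack. For bounded costs and constant $\delta$, that rate can also be deduced from the semi-bandit regret bound of \citet{abl}.

For general set families, the closest work is \citet{chen17}. They prove an instance lower bound $\Omega(H\log(1/\delta))$ and achieve
\begin{equation}
\label{eq:chen}
O\Bigl(H\log\tfrac1\delta+H\log\tfrac1\Delta\,\bigl(\log|\cP|+\log\log\tfrac1\Delta\bigr)\Bigr)
\end{equation}
in expectation. \citet{fiez} obtain a similar result for linear bandits, and \citet{katz} replace the union bound by a Gaussian width. We borrow from these papers the scheme of phased elimination with an optimal design in each phase. A Gaussian width still measures accuracy on all candidates at once, and it contains a logarithm even for single arms. \citet{maiti} show that it characterizes non-adaptive sampling in linear bandits, and they reduce $\log|\mathcal X|$ adaptively to $\log(|\mathcal X|/d)$ for an arm set $\mathcal X\subset\mathbb R^d$. Our results extend the logarithm-free rate from matroids to all set families, and they do so relative to the design value of each family.

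\subsection{Bandits with Graph or Kernel Smoothness}

Laplacian smoothness was brought to bandits by \citet{valko}. For best-arm identification, \citet{kocak} give a method that is optimal as $\delta\to0$. \citet{thaker} give finite-sample bounds through effective resistances, which are nearly tight for a class of graphs. Resistance covers appear earlier in online graph labeling \citep{herbster}. For general kernels, \citet{camilleri} combine regularized designs with robust mean estimation and a union bound, and our $\rho$ is a design value of their type. \citet{ma} prove a lower bound on cumulative regret for general kernels that is tight up to logarithms. We use the Markov structure of the Laplacian to remove the union bound, which is impossible for general kernels (Remark~\ref{rem:kernel}).

\subsection{Random Walks and Robust Estimation}

Our measure on trajectories is a finite version of the random interlacement intensity \citep{sznitman}, and we control it with the forward--backward martingale method of \citet{lyons}. Random forests give a related representation of Laplacian smoothing \citep{pilavci}. Our mean estimator is that of \citet{devroye}. The new ingredients are the probe construction, the re-measurement rule with its use for elimination, and the summation over scales in Lemma~\ref{lem:scales}.

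\section{Problem Setup}
\label{sec:setup}

Let $G=(V,E)$ be a graph, possibly with parallel edges. Let $\cP$ be its set of simple source--sink paths, with $|\cP|\ge2$. We identify a path $P$ with its edge set and write $x_P\in\{0,1\}^E$ for its indicator. Edge $e$ has unknown mean cost $\mu_e$. Put $\mu(P)=x_P^\top\mu$ and $\Delta_P=\mu(P)-\min_Q\mu(Q)$, and call $P$ \emph{$\eps$-optimal} if $\Delta_P\le\eps$. When the optimal path is unique, we denote it by $P^\star$ and put $\Delta=\min_{P\ne P^\star}\Delta_P$. We abbreviate
\[
\ell=L_{\max}=\max_{P\in\cP}|P|,\qquad D=\min\{\ell,\log|\cP|\}.
\]
Throughout, $\delta\in(0,1/8]$, and $C$ is a universal constant whose value may change. The upper bounds hold for any family $\cP$ of nonempty sets of at most $\ell$ edges.

\subsection{Real Measurements and the Simulator}

The planner queries one edge at a time, adaptively. A symmetric matrix $W\in\mathbb R_{\ge0}^{E\times E}$ describes edge similarity. Its Laplacian $L$ defines $\|u\|_L^2=u^\top Lu=\frac12\sum_{e,f}W_{e,f}(u_e-u_f)^2$.

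\begin{assumption}[Noise]
\label{ass:noise}
Queries of edge $e$ return i.i.d.\ samples with mean $\mu_e$ and variance at most a known $\sigma_e^2>0$. Samples from different edges are independent.
\end{assumption}

\begin{assumption}[Simulator]
\label{ass:sim}
The simulator means $\mu'$ are known. The bias $b^\star=\mu-\mu'$ satisfies $\|b^\star\|_L\le B$ for a known $B>0$.
\end{assumption}

\noindent
Both assumptions are in force from now on. They describe the cold-start model of \citet{mpw} with negligible simulator variance, except that sub-Gaussian tails are not required. We write $\Sigma^2=\sum_e\sigma_e^2$ and $\sigma_{\min}=\min_e\sigma_e$.

\subsection{Designs and Their Cost}

A \emph{design} is a vector $w\in\mathbb R_{\ge0}^E$ of precisions. Precision $w_e$ takes $\sigma_e^2w_e$ samples, so we put $\cost(w)=\sum_e\sigma_e^2w_e$. The uncertainty that $w$ leaves in direction $y$ is
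\[
\|y\|_{w,B}=\sup\Bigl\{y^\top u:\ \sum_ew_eu_e^2+\|u\|_L^2/B^2\le1\Bigr\}.
\]
We drop the subscript $B$ when it is the constant of Assumption~\ref{ass:sim}. For $w>0$ we have $\|y\|_w^2=y^\top(\mathrm{diag}(w)+L/B^2)^{-1}y$. For $\cF\subseteq\cP$, define
\begin{align*}
\rho(\cF,\eps)&=\inf\{\cost(w):\ \|x_P-x_Q\|_w\le\eps\ \text{ for all }P,Q\in\cF\},\\
H_B(\mu)&=\inf\{\cost(w):\ \|x_P-x_{P^\star}\|_{w,B}\le\Delta_P\ \text{ for all }P\in\cP\}.
\end{align*}
Uncertainty is nonincreasing in $w$, so both infima may be restricted to $w>0$. For $W=0$ and unit variances, $H_B(\mu)$ is the quantity $H$ in \eqref{eq:chen}.

To make $\rho$ concrete, let $R_{\rm eff}$ denote effective resistance in the similarity graph. Let $N(r)$ be the largest number of edges whose pairwise distances $B\sqrt{R_{\rm eff}(e,f)}$ all exceed $r$.

\begin{lemma}[Size of the design value]
\label{lem:rho}
We have $\rho(\cP,\eps)\le2\ell\Sigma^2/\eps^2$. If $\sigma_e\equiv\sigma$, then also $\rho(\cP,\eps)\le9\ell^2\sigma^2N(\eps/(3\ell))/\eps^2$. If in addition $G$ consists of parallel source--sink edges and $N(2\eps)\ge2$, then $\rho(\cP,\eps)\ge\sigma^2N(2\eps)/(2\eps^2)$.
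\end{lemma}

Thus $N$ acts as an effective number of edges. As $B\to0$ it falls to the number of components of the similarity graph.

\section{Path Cost Estimation using Probes}
\label{sec:est}

\subsection{Probe Representation}

A \emph{probe} is a probability distribution $\pi_a$ on $E$ together with a precision $\omega_a>0$. A \emph{draw} from the probe picks $e\sim\pi_a$, queries $e$, and subtracts $\mu'_e$. It uses one query and has mean $\theta_a=\pi_a^\top b^\star$. Every design can be converted into probes.

\begin{theorem}[Probe representation]
\label{thm:probes}
Let $w>0$ and $P_0\in\cF\subseteq\cP$ with $|\cF|\ge2$. Put $y_P=x_P-x_{P_0}$, $r_P=\|y_P\|_w$ and $C_1=703$. There are probes $(\pi_a,\omega_a)_{a\in A}$ and coefficients $c_a(P)$, linear in $y_P$, such that for all $P\in\cF$ and $u\in\mathbb R^E$:
\begin{enumerate}
\item[(i)] $\sum_a\omega_a\pi_a\le2w$ entrywise, and $|A|\le\min\{|E|,\ \ell+32\max_{Q\in\cF}r_Q^2\sum_ew_e\}$;
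\item[(ii)] $\omega_a\Var_{e\sim\pi_a}(u_e)\le32\|u\|_L^2/B^2$ for every $a\in A$;
\item[(iii)] $|y_P^\top u-\sum_ac_a(P)\,\pi_a^\top u|\le C_1r_P\|u\|_L/B$;
\item[(iv)] $\displaystyle\sum_a\frac{c_a(P)^2}{\omega_a}\le C_1^2r_P^2,\qquad\sum_a\frac{|c_a(P)|}{\sqrt{\omega_a}}\le C_1\sqrt\ell\,r_P,\qquad\sum_a|c_a(P)|\le3\ell$.
\end{enumerate}
\end{theorem}

The key property is the middle inequality in (iv). Laplacian smoothing may spread the estimate of one path over arbitrarily many measured edges. After the conversion, each path behaves as if it involved only $O(\ell)$ probes.

\subsection{Sampling by Usage}

Algorithm~\ref{alg:audit} estimates $d(P)=\mu(P)-\mu(P_0)$ while interacting with a calling procedure. In each round it announces estimates, and the caller answers with a distribution over the paths that currently interest it. Probes accumulate usage from these answers. Above an initial allowance, a probe is measured afresh with twice the sample size each time its usage doubles.

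\begin{algorithm}[H]
\caption{\textsc{Audit}$(\cF,P_0,\eps,\delta)$}
\label{alg:audit}
\begin{algorithmic}[1]
\State Take $w>0$ feasible for $\rho(\cF,\eps)$ with $\cost(w)\le\rho(\cF,\eps)+1$. Apply Theorem~\ref{thm:probes}.
\State Set $m_a=32+\omega_a\sum_e\pi_a(e)\sigma_e^2$, $\ m=\sum_am_a$, $\ t_{\max}=\lceil m\rceil$, $\ s=\ell+\log(3/\delta)$.
\State Set $\alpha_a(P)=|c_a(P)|/(C_1\eps\sqrt{s\omega_a})$ and $U_a\gets0$ for all $a$.
\For{$t=1,\dots,t_{\max}$}
\State For each $a$, let the level $j_a$ be the least integer $j\ge0$ with $U_a\le2^jm_a/m$.
\State If $\hat\theta_{a,j_a}$ has not been computed, compute it from $\lceil2^{j_a}sm_a\rceil$ fresh draws, using the estimator of Lemma~\ref{lem:robust} with variance bound $m_a/\omega_a$.
\State Announce $\hat d_t(P)=\mu'(P)-\mu'(P_0)+\sum_ac_a(P)\hat\theta_{a,j_a}$ for $P\in\cF$.
\State Receive a distribution $p_t$ on $\cF$. Set $U_a\gets U_a+\E_{P\sim p_t}\alpha_a(P)/t_{\max}$ for all $a$.
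\EndFor
\end{algorithmic}
\end{algorithm}

\paragraph{Networks with few paths.}
If $\log|\cP|<\ell$, a union bound is cheaper, and \textsc{Audit} denotes the following variant with $t_{\max}=1$. Form the estimate of line~7 using plain averages of $\lceil m_a\rceil$ draws from each probe. Repeat this independently $\lceil\log(|\cP|/\delta)\rceil$ times and announce the median for each path. In both versions $\hat d_t(P_0)=0$.

\subsection{Analysis}

Sample sizes must be integers, which costs a term $\Gamma(\eps)$. We put $\Gamma(\eps)=\ell$ if $\eps\le\sigma_{\min}$ and $\Gamma(\eps)=|E|$ otherwise.

\begin{theorem}[Accuracy on one path and on average]
\label{thm:audit}
\textsc{Audit} always makes at most $C(\rho(\cF,\eps)+\Gamma(\eps))(D+\log(1/\delta))$ queries. There is an explicit universal constant $C_0$ such that, for every caller and every fixed $Q\in\cF$, with probability at least $1-\delta$,
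\[
\max_t|\hat d_t(Q)-d(Q)|\le C_0\eps
\qquad\text{and}\qquad
\frac1{t_{\max}}\sum_t\E_{P\sim p_t}|\hat d_t(P)-d(P)|\le C_0\eps.
\]
\end{theorem}

The algorithm does not need to know $Q$, so $Q$ may be the optimal path. The second inequality holds even though $p_t$ is chosen after the estimates are seen.

\section{From Probe Estimates to Near-Optimal Paths}
\label{sec:pac}

To find a good path, we answer each round of \textsc{Audit} with the estimated shortest path.

\begin{algorithm}[H]
\caption{\textsc{Find}$(\cF,\eps,\delta)$}
\label{alg:find}
\begin{algorithmic}[1]
\State Fix $P_0\in\cF$. Run \textsc{Audit}$(\cF,P_0,\eps,\delta/3)$, answering round $t$ with the point mass at some $P_t\in\arg\min_{P\in\cF}\hat d_t(P)$.
\State Pick $k=\lceil\log_2(3/\delta)\rceil$ rounds independently and uniformly. Call their paths $P_t$ candidates.
\State Run \textsc{Audit}$(\cF,P_0,\eps,\delta/(3k))$ afresh, always answering $P_0$.
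\State \textbf{return} a candidate that minimizes the first estimate $\hat d_1$ of the second run.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}

\begin{theorem}[Sample complexity of a near-optimal path]
\label{thm:pac}
\textsc{Find} always makes at most $C(\rho(\cF,\eps)+\Gamma(\eps))(D+\log(1/\delta))$ queries. With probability at least $1-\delta$, it returns $\widehat P$ with $\mu(\widehat P)\le\min_{P\in\cF}\mu(P)+6C_0\eps$. Consequently, an $\eps$-optimal path can be found with probability at least $1-\delta$ using
\[
T\le C\bigl(\rho(\cP,\eps/C)+\Gamma(\eps)\bigr)\Bigl(D+\log\frac1\delta\Bigr)
\]
queries. In particular, if $\eps^2\le\ell\Sigma^2/|E|$, then
\begin{equation}
\label{eq:minimax}
T\le C\,\frac{\ell\,\Sigma^2}{\eps^2}\Bigl(\ell+\log\frac1\delta\Bigr).
\end{equation}
\end{theorem}

A union bound over paths would give $\log|\cP|$ in place of $D$, and this can be of order $\ell\log(|E|/\ell)$. The gain over that method is therefore at most logarithmic, and only a constant when $G$ has bounded degree. It is, however, the whole gap to the minimax rate, as Section~\ref{sec:lower} shows.

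\section{Active Identification of the Shortest Path}
\label{sec:exact}

We now assume that $P^\star$ is unique and seek it exactly, without knowing $\Delta$.

\subsection{Algorithm}

We halve the accuracy in phases and discard paths that look poor. Since the estimates are not uniformly accurate, some poor paths will survive. We therefore direct \textsc{Audit} to the survivors that would make the next phase expensive. They are identified by duality.

\begin{lemma}[Witness distribution]
\label{lem:witness}
Let $\cG\subseteq\cP$ with $|\cG|\ge2$, and let $\eps>0$. There is a distribution $q$ on pairs of distinct paths of $\cG$ such that every $w>0$ with $\E_{(P,Q)\sim q}\|x_P-x_Q\|_w^2\le\eps^2$ has $\cost(w)\ge\rho(\cG,\eps)$. We call $q$ a witness for $(\cG,\eps)$.
\end{lemma}

\begin{algorithm}[H]
\caption{\textsc{Identify}$(\eps_0,\delta)$}
\label{alg:identify}
\begin{algorithmic}[1]
\State Set $\cF_0=\cP$.
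\For{$i=0,1,2,\dots$}
\State Set $\eps_i=2^{-i}\eps_0$, $\ \delta_i=\delta/(4(i+1)^2)$, $\ P_0\gets\textsc{Find}(\cF_i,\eps_i,\delta_i)$.
\State Run \textsc{Audit}$(\cF_i,P_0,\eps_i,\delta_i)$. In round $t$ put $\cG_t=\{P\in\cF_i:\hat d_t(P)\le C_0\eps_i\}$. If $\cG_t=\{P_0\}$, answer $P_0$. Otherwise answer with the average of the two marginals of a witness $q_t$ for $(\cG_t,\eps_i/2)$.
\State Set $\cF_{i+1}=\bigcap_t\cG_t$. If $\cF_{i+1}=\{P_0\}$, \textbf{return} $P_0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Guarantees and Sample Complexity}

\begin{theorem}[Sample complexity of exact identification]
\label{thm:exact}
Let $0<\eps_0\le\sqrt{\ell\Sigma^2/|E|}$ and $R=2+\max\{0,\log_2(\eps_0/\Delta)\}$. With probability at least $1-\delta$, \textsc{Identify} returns $P^\star$ after $T_\delta$ queries, where both
\begin{equation}
\label{eq:worst}
T_\delta\le C\,\frac{\ell\,\Sigma^2}{\min\{\Delta,\eps_0\}^2}\Bigl(D+\log\frac R\delta\Bigr)
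\end{equation}
and
\begin{equation}
\label{eq:instance}
T_\delta\le C\Bigl(\min\{R,\log(2\ell)\}\,H_{CB}(\mu)+\rho(\cP,\eps_0)+R\,\Gamma(\eps_0)\Bigr)\Bigl(D+\log\frac R\delta\Bigr).
\end{equation}
\end{theorem}

The proof shows that the design value of each phase is at most half that of the previous phase, plus the design value of the paths that are truly near-optimal. The bounds compare with earlier work as follows.
\begin{itemize}
\item \textbf{Network size.} For the largest allowed $\eps_0$, the fraction in \eqref{eq:worst} equals $\max\{\ell\Sigma^2/\Delta^2,|E|\}$. When $\Delta\le\eps_0$, the factor $|E|\log(2|E|/\delta)$ in \eqref{eq:old} has become $D+\log(R/\delta)$, and the term $\lambda B^2$ is gone.
\item \textbf{Simulator quality.} The quantity $H_{CB}(\mu)$ can only fall as $B$ decreases or $W$ increases. Bound \eqref{eq:instance} thus improves with the simulator and is never worse than for $W=0$.
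\item \textbf{Gaps and number of paths.} At fixed confidence, the product $\log(1/\Delta)\log|\cP|$ in \eqref{eq:chen} has become $\min\{R,\log(2\ell)\}\min\{\ell,\log|\cP|\}$. This is bounded in terms of the path length alone.
\item \textbf{Start-up cost.} The term $\rho(\cP,\eps_0)$ does not depend on the gaps. If $\eps_0\ge\max_P\Delta_P$, it is at most $4H_{2B}(\mu)$, as one sees by multiplying a design for $H_{2B}(\mu)$ by four.
\end{itemize}

\begin{remark}[Limits of the comparison]
An iterated logarithm such as $\log R$ is needed even for two edges \citep{farrell}. It is absent from \eqref{eq:old} only because the last step of that proof absorbs a $\log t$ term into the constant. Bound \eqref{eq:instance} does not dominate earlier bounds on every instance with $W=0$. The coefficient of $\log(1/\delta)$ in \eqref{eq:chen} is smaller by up to $\log(2\ell)$, and the width term of \citet{katz} can be smaller than $DH$.
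\end{remark}

\section{Lower Bounds}
\label{sec:lower}

The following bounds use standard changes of measure, as in \citet{kaufmann} and \citet{chen17}. An algorithm is \emph{$(\eps,\delta)$-correct} if it returns an $\eps$-optimal path with probability at least $1-\delta$ whenever $\|b^\star\|_L\le B$. For $\eps=0$ we require this only when the optimum is unique. Let $T$ be its number of queries.

\begin{theorem}[Lower bounds]
\label{thm:lower}
Let the noise on edge $e$ be $\mathcal N(0,\sigma_e^2)$.
\begin{enumerate}
\item[(a)] Fix any $G$, $W$, $B$ and $\eps>0$, and suppose that all paths tie in the simulator. Every $(\eps,\delta)$-correct algorithm has $\E T\ge\rho(\cP,2\eps)\log(1/(4\delta))$ when $b^\star=0$.
\item[(b)] Fix any $G$, $W$, $B$ and $\mu'$. Every $(0,\delta)$-correct algorithm has $\E T\ge H_{B/2}(\mu)\log(1/(4\delta))$ on every instance with a unique optimum and $\|b^\star\|_L\le B/2$.
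\item[(c)] Let $G$ consist of $\ell$ bundles in series, each with $k\ge2$ parallel edges. Let $W=0$, $\sigma_e\equiv\sigma$ and $\eps>0$. Every $(\eps,\delta)$-correct algorithm has $\E T\ge C^{-1}\ell\Sigma^2\eps^{-2}(\ell+\log(1/\delta))$ on some instance.
\end{enumerate}
\end{theorem}

Part (c) matches \eqref{eq:minimax} for all $\ell$, $k$ and $\delta$. Part (a) matches \eqref{eq:new} on every network once $\log(1/\delta)\ge D$, up to constants in the count and in $\eps$ and up to the rounding term. Part (b) is the counterpart of \eqref{eq:instance}, with a constant change in $B$.

Parallel edges give best-arm identification with graph-smooth means. Suppose $\sigma_e\equiv\sigma\ge\eps$ and $N(4\eps)\ge2$. By Lemma~\ref{lem:rho} and Theorems~\ref{thm:pac} and~\ref{thm:lower}(a), the minimax sample complexity $T^*$ satisfies, for \emph{every} similarity graph,
\[
\frac1C\,N(4\eps)\,\frac{\sigma^2}{\eps^2}\log\frac1\delta\ \le\ T^*\ \le\ C\,N(\eps/C)\,\frac{\sigma^2}{\eps^2}\log\frac1\delta.
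\]

\begin{remark}[General kernels]
\label{rem:kernel}
Theorem~\ref{thm:pac} fails if $L$ is an arbitrary positive semidefinite matrix. Index $2^n$ parallel edges by $\{-1,1\}^n$, and let $L$ be a large multiple of the projection orthogonal to the linear functions. With unit noise, $\ell=1$ and the uniform design gives $\rho=O(n/\eps^2)$. But this model contains the linear bandit on the hypercube, which needs $\Omega(n^2/\eps^2)$ samples at constant confidence \citep[Table~1]{maiti}.
\end{remark}

\section{Conclusion}

We determined the minimax number of real measurements needed to find a near-optimal path, and showed that a convex design problem measures the value of a smoothly biased simulator on each network. The same method identifies the exact shortest path with far fewer measurements than \eqref{eq:old}.

Several questions remain. Our constants are large. We also do not claim polynomial running time, since the design problem has a constraint for each pair of paths. For exact identification, we do not know whether the factor $\log(2\ell)$ in \eqref{eq:instance} is needed, or whether the factor $D$ in \eqref{eq:worst} is sharp.

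\appendix
\section{Proofs}

We write $\|u\|_*=\|u\|_L/B$, so that $\|b^\star\|_*\le1$.

\subsection{Proof of Lemma \ref{lem:rho}}
\begin{proof}
The vector $x_P-x_Q$ has at most $2\ell$ nonzero entries, each $\pm1$. Hence $w_e\equiv2\ell/\eps^2$ is feasible, which gives the first bound.

For the second, put $r=\eps/(3\ell)$, let $S$ attain $N(r)$, and take $w=r^{-2}\mathbf 1_S$. By maximality, every edge $e$ is within distance $r$ of some $a\in S$. Since $(u_e-u_a)^2\le R_{\rm eff}(e,a)\|u\|_L^2$, every $u$ with $\sum_fw_fu_f^2+\|u\|_*^2\le1$ satisfies $|u_e|\le|u_a|+r\|u\|_*\le\sqrt2\,r$. Thus $\|x_P-x_Q\|_w\le2\sqrt2\,\ell r\le\eps$.

For the third, let $S$ attain $N=N(2\eps)$. For $a\in S$, let $h_a(e)$ be the probability that the random walk on the similarity graph, started at $e$, first meets $S$ at $a$. Then $\sum_ah_a(e)^2\le1$. The Schur complement of $L$ onto $S$ is a Laplacian with the same effective resistances and with diagonal entries $\|h_a\|_L^2$. Call its weights $W'$. Foster's theorem \citep{foster} gives $\sum W'_{a,a'}R_{\rm eff}(a,a')\le N-1$, where the sum is over unordered pairs of positive weight. These resistances exceed $4\eps^2/B^2$, so $\sum_a\|h_a\|_*^2\le N/(2\eps^2)$.

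Let $w>0$ be feasible. As $h_a(a)-h_a(a')=1$ for $a'\in S\setminus\{a\}$, we have $1\le\eps^2(\sum_ew_eh_a(e)^2+\|h_a\|_*^2)$. Summing over $a$ gives $N\le\eps^2\sum_ew_e+N/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:probes}}
\begin{proof}
We use the trajectory measure of Lemma~\ref{lem:walk} below twice: first for the edges outside $P_0$, and then for those on $P_0$.

\medskip\noindent\textbf{Step 1: Probes outside $P_0$.}
Let $w^+=w+\xi x_{P_0}$ with $\xi=\ell/\min_{Q\in\cF\setminus\{P_0\}}r_Q^2$, and let $\nu^+$ be the trajectory measure of $w^+$. Let $E'$ be the set of edges outside $P_0$ that lie on some path of $\cF$. Put $k_e=\int\tau_e^2\,d\nu^+$. Order $P_0\cup E'$ by listing $P_0$ first and then $E'$ by nondecreasing $k_e$, and denote this order by $\preceq$.

Initially all trajectories are unlabeled. Scan the edges in order. Declare $e$ an \emph{anchor} if $e\in P_0$, or if the integral of $\tau_e$ over the currently unlabeled trajectories exceeds $1/2$. In that case give the label $e$ to all unlabeled trajectories that visit $e$, and call this set $\Omega_e$.

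Let $S$ be the set of anchors in $E'$. For $a\in S$, let $\omega_a=\nu^+(\Omega_a)$, and let $\pi_a$ be the law of the starting point $\gamma_0$ under $\nu^+$ conditioned on $\Omega_a$. By Cauchy--Schwarz,
\begin{equation}
\label{eq:mass}
\tfrac14\le\Bigl(\int_{\Omega_a}\tau_a\,d\nu^+\Bigr)^2\le\omega_ak_a\qquad(a\in S).
\end{equation}
The sets $\Omega_a$, $a\in S$, are disjoint and their trajectories avoid $P_0$. Since $w^+=w$ outside $P_0$, we get $\sum_{a\in S}\omega_a\pi_a\le w$. Every trajectory in $\Omega_a$ visits $a$, so Lemma~\ref{lem:walk}(d) gives
\begin{equation}
\label{eq:spread}
\sum_{a\in S}\omega_a\,\E_{e\sim\pi_a}(u_e-u_a)^2\le32\|u\|_*^2.
\end{equation}

\medskip\noindent\textbf{Step 2: Their coefficients.}
For $e\in E'$, let $\varphi_e=\sum_{a\preceq e}\int_{\Omega_a}\tau_e\,d\nu^+$, where the sum is over anchors. Since $\int\tau_e\,d\nu^+=1$, the scanning rule ensures $\varphi_e\ge1/2$. For an anchor $a$, put $h_{ea}=\varphi_e^{-1}\int_{\Omega_a}\tau_e\,d\nu^+$ if $a\preceq e$, and $h_{ea}=0$ otherwise. Then $\sum_ah_{ea}=1$.

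Fix $P\in\cF$. Write $r=r_P$, $x=x_{P\setminus P_0}$ and $x'=x_{P_0\setminus P}$, so that $y_P=x-x'$. We have $\|x'\|_{w^+}^2\le|P_0\setminus P|/\xi\le r^2$ and $\|y_P\|_{w^+}\le r$. Hence $\|x\|_{w^+}\le2r$. By Lemma~\ref{lem:walk}(b) and $\tau\ge0$,
\begin{equation}
\label{eq:ksum}
\sum_{e\in P\setminus P_0}k_e\le\int(x^\top\tau)^2\,d\nu^+\le8r^2.
\end{equation}
Every $a\in S$ lies on some path of $\cF$, so \eqref{eq:mass} and \eqref{eq:ksum} give $|S|\le\sum_{a\in S}4\omega_ak_a\le32\max_Qr_Q^2\sum_ew_e$.

For each anchor $a$ put $z_a=\sum_{e\in P\setminus P_0}h_{ea}$, and set $c_a(P)=z_a$ for $a\in S$. Then $\sum_az_a\le\ell$ and $0\le z_a\le2\int_{\Omega_a}x^\top\tau\,d\nu^+$. Moreover,
\begin{equation}
\label{eq:z}
\sum_{a\in S}\frac{z_a^2}{\omega_a}\le32r^2,
\qquad
\sum_{a\in S}\frac{z_a}{\sqrt{\omega_a}}\le2\sum_{e\in P\setminus P_0}\sqrt{k_e}\le6\sqrt\ell\,r.
\end{equation}
The first bound is Cauchy--Schwarz on each $\Omega_a$, followed by \eqref{eq:ksum}. For the second, if $a\in S$ and $h_{ea}>0$, then $a\preceq e$, and so $1/\omega_a\le4k_a\le4k_e$. Now apply Cauchy--Schwarz and \eqref{eq:ksum} again.

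A trajectory in $\Omega_a$ with $\tau_e>0$ visits both $a$ and $e$. Therefore
\[
\Bigl|x^\top u-\sum_{a\in P_0\cup S}z_au_a\Bigr|
\le\sum_{e\in P\setminus P_0}\sum_ah_{ea}|u_e-u_a|
\le2\int(x^\top\tau)\osc(u)\,d\nu^+\le32r\|u\|_*.
\]
By \eqref{eq:spread} and \eqref{eq:z}, replacing $u_a$ by $\pi_a^\top u$ for $a\in S$ adds an error of at most $32r\|u\|_*$. Define $y'$, supported on $P_0$, by $y'_a=z_a-x'_a$. We have shown that, for all $u$,
\begin{equation}
\label{eq:first}
\Bigl|y_P^\top u-y'^\top u-\sum_{a\in S}z_a\pi_a^\top u\Bigr|\le64r\|u\|_*.
\end{equation}
Suppose $\sum_ew_eu_e^2+\|u\|_*^2\le1$. Then $\sum_{a\in S}\omega_a(\pi_a^\top u)^2\le1$ by Jensen's inequality, so the sum in \eqref{eq:first} has absolute value at most $6r$. Also $|y_P^\top u|\le r$. It follows that $\|y'\|_w\le71r$. Clearly $\|y'\|_1\le2\ell$.

\medskip\noindent\textbf{Step 3: Probes on $P_0$.}
Let $\nu$ be the trajectory measure of $w$. For $a\in P_0$, let $\Omega'_a$ be the set of trajectories whose first visit to $P_0$ is at $a$. Put $\omega_a=\nu(\Omega'_a)\ge w_a>0$, let $\pi_a$ be the law of $\gamma_0$ conditioned on $\Omega'_a$, and set $c_a(P)=\int_{\Omega'_a}y'^\top\tau\,d\nu$. As in Step~1, $\sum_{a\in P_0}\omega_a\pi_a\le w$, and \eqref{eq:spread} holds with $P_0$ in place of $S$. By Lemma~\ref{lem:walk}(a,b) and Cauchy--Schwarz,
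\begin{equation}
\label{eq:c}
\sum_{a\in P_0}|c_a(P)|\le2\ell,\qquad
\sum_{a\in P_0}\frac{c_a(P)^2}{\omega_a}\le2(71r)^2,\qquad
\sum_{a\in P_0}\frac{|c_a(P)|}{\sqrt{\omega_a}}\le101\sqrt\ell\,r.
\end{equation}
The function $y'^\top\tau$ vanishes outside $\bigcup_a\Omega'_a$. Hence Lemma~\ref{lem:walk}(b,c) and \eqref{eq:spread} give
\begin{align*}
\Bigl|y'^\top u-\sum_{a\in P_0}c_a(P)\pi_a^\top u\Bigr|
&\le\|y'\|_w\|u\|_*+\sum_{a\in P_0}\int_{\Omega'_a}|y'^\top\tau|\,|u_{\gamma_0}-\pi_a^\top u|\,d\nu\\
&\le9\|y'\|_w\|u\|_*\le639r\|u\|_*.
\end{align*}
Take $A=P_0\cup S$. The last display and \eqref{eq:first} prove (iii). Parts (i) and (ii) were shown along the way, and (iv) follows from \eqref{eq:z}, \eqref{eq:c} and $\sum_az_a\le\ell$. The probes do not depend on $P$. The coefficients are linear in $x$ and $-x'$, which are restrictions of $y_P$.
\end{proof}

\subsubsection{Lemma \ref{lem:walk} with Proof}

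Fix $w>0$. Consider the continuous-time Markov chain $(\gamma_t)$ on $E$ that jumps from $e$ to $f\ne e$ at rate $W_{e,f}/B^2$ and is killed at rate $w_e$. Let $\Pr_e$ be its law from $e$, and let $\zeta$ be its lifetime. The \emph{trajectory measure} of $w$ is $\nu=\sum_ew_e\Pr_e$. Let $\tau_e$ be the total time spent at $e$, and let $\osc(u)$ be the largest difference $u_e-u_f$ between two visited edges.

\begin{lemma}[Trajectory estimates]
\label{lem:walk}
For all $e\in E$ and $y,u\in\mathbb R^E$:
\begin{enumerate}
\item[(a)] $\int\tau_e\,d\nu=1$;
\item[(b)] $\int(y^\top\tau)^2\,d\nu=2\|y\|_w^2$;
\item[(c)] $|y^\top u-\int(y^\top\tau)\,u_{\gamma_0}\,d\nu|\le\|y\|_w\|u\|_*$;
\item[(d)] $\int\osc(u)^2\,d\nu\le32\|u\|_*^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $M=\mathrm{diag}(w)$, $\mathcal L=L/B^2$ and $K=(M+\mathcal L)^{-1}$. The transition matrix is $e^{-t(M+\mathcal L)}$, so $\E_f\tau_e=K_{fe}$. Since $\mathcal L\mathbf 1=0$, we have $Kw=\mathbf 1$, which is (a). The Markov property gives $\E_f[\tau_e\tau_{e'}]=K_{fe}K_{ee'}+K_{fe'}K_{e'e}$. Summing against $w_f$ gives $2K_{ee'}$, which is (b). The integral in (c) equals $y^\top KMu$, so the difference equals $y^\top K\mathcal Lu$. Its absolute value is at most $\|Ky\|_*\|u\|_*$, and $\|Ky\|_*^2\le y^\top Ky$.

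For (d), the trajectory that visits $e_0,\dots,e_k$ with holding times $t_0,\dots,t_k$ has $\nu$-density
\[
w_{e_0}w_{e_k}\prod_{i=1}^k\frac{W_{e_{i-1},e_i}}{B^2}\,\exp\Bigl(-\sum_{i=0}^kt_i(M+\mathcal L)_{e_ie_i}\Bigr).
\]
Thus $\nu$ is invariant under time reversal. View $\zeta$ as a stopping time of the chain without killing. Then $Z_t=u_{\gamma_t}-u_{\gamma_0}+\int_0^t(\mathcal Lu)_{\gamma_{t'}}\,dt'$, stopped at $\zeta$, is a martingale. Its predictable quadratic variation grows at rate $\sum_fW_{e,f}(u_e-u_f)^2/B^2$ while the chain is at $e$. By (a), $\int Z_\zeta^2\,d\nu=2\|u\|_*^2$. Doob's inequality gives $\int\sup_tZ_t^2\,d\nu\le8\|u\|_*^2$. The same bound holds for the process $\widetilde Z$ built from the reversed trajectory.

If $t_1<t_2$ in $(0,\zeta)$ are not jump times, the time integrals cancel in
\[
(Z_{t_2}-Z_{t_1})-(\widetilde Z_{\zeta-t_1}-\widetilde Z_{\zeta-t_2})=2(u_{\gamma_{t_2}}-u_{\gamma_{t_1}}).
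\]
Hence $\osc(u)\le\sup_t|Z_t|+\sup_t|\widetilde Z_t|$, and (d) follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:audit}}
\begin{proof}
Items (i)--(iv) refer to Theorem~\ref{thm:probes}. Feasibility of $w$ gives $r_P\le\eps$ on $\cF$. By (i), $m\le2\cost(w)+32|A|$. If $\eps\le\sigma_{\min}$, then $|A|\le\ell+32\cost(w)$, and in any case $|A|\le|E|$. So $m\le C(\rho(\cF,\eps)+\Gamma(\eps))$.

By (ii), a draw from probe $a$ has variance at most $\sum_e\pi_a(e)\sigma_e^2+32/\omega_a=m_a/\omega_a$. By (iii),
\begin{equation}
\label{eq:bias}
\Bigl|d(P)-\mu'(P)+\mu'(P_0)-\sum_ac_a(P)\theta_a\Bigr|\le C_1\eps\qquad(P\in\cF).
\end{equation}
We take $C_0=C_1\bigl(1+16\sum_{j\ge0}2^{-j/2}(2j+8)\bigr)$.

First consider the variant for few paths, with $k=\lceil\log(|\cP|/\delta)\rceil$ repetitions. It makes at most $2km$ queries. By (iv), each repetition has variance at most $C_1^2\eps^2$, so it is farther than $6C_1\eps$ from its mean with probability at most $1/36$. The median is that far with probability at most $2^k36^{-k/2}\le\delta/|\cP|$. By \eqref{eq:bias}, with probability at least $1-\delta$ all paths have error at most $7C_1\eps\le C_0\eps$. It remains to treat Algorithm~\ref{alg:audit} itself, which is used when $D=\ell$.

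\medskip\noindent\textbf{Step 1: Counting queries.}
By (iv) and $s\ge\ell$, every $P\in\cF$ satisfies
\begin{equation}
\label{eq:alpha}
\sum_a\alpha_a(P)\le1,\qquad\sum_a\alpha_a(P)^2\le1/s.
\end{equation}
The final usage vector $U$ is a convex combination of the vectors $\alpha(P)$, so it obeys the same bounds. The last level $j$ of probe $a$ satisfies $2^jm_a\le m_a+2mU_a$. The probe is drawn at most $4s\,2^jm_a$ times over all levels. The total is at most $12sm$.

\medskip\noindent\textbf{Step 2: An event that does not depend on the caller.}
Each $\hat\theta_{a,j}$ uses its own draws, so we may generate all of them in advance, independently. By Lemma~\ref{lem:robust},
\begin{equation}
\label{eq:eta}
|c_a(P)|\,|\hat\theta_{a,j}-\theta_a|\le16C_1\eps\,2^{-j/2}\alpha_a(P)\,(\eta_{a,j}+\eta'_{a,j}).
\end{equation}
Here the $\eta_{a,j}\ge0$ are independent with $\E e^{\eta_{a,j}^2/2}\le7$, and $\eta'_{a,j}\ge0$ has mean at most $e^{-32s2^j}$. Put $\beta_a=m_a/m+\alpha_a(Q)$, so that $\sum_a\beta_a\le2$, and define
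\[
\Lambda_j=\Bigl\{\lambda\in\mathbb R^A_{\ge0}:\ \sum_a\lambda_a\le1,\ \ \sum_a\lambda_a^2\le1/s,\ \ \lambda_a\le2^{j+1}\beta_a\text{ for all }a\Bigr\}.
\]
We claim that, with probability at least $1-3e^{-s}\ge1-\delta$,
\begin{equation}
\label{eq:event}
\sum_a\lambda_a(\eta_{a,j}+\eta'_{a,j})\le2j+8\qquad\text{for all }j\ge0\text{ and }\lambda\in\Lambda_j.
\end{equation}

The variable $\sum_j2^{j+1}\sum_a\beta_a\eta'_{a,j}$ has mean at most $\sum_j2^{j+2}e^{-32s2^j}\le e^{-s}$. So, except with probability $e^{-s}$, the $\eta'$ terms contribute at most $1$ to each sum in \eqref{eq:event}.

Now fix $j$. Put $z_a=(\eta_{a,j}-j-3)_+$ and $\phi_a=\min\{2^{j+1}\beta_az_a,\ z_a^2/(4s)\}$. For $\lambda\in\Lambda_j$ we have $\lambda_az_a\le s\lambda_a^2+\phi_a$, whichever term attains the minimum. Hence
\[
\sum_a\lambda_a\eta_{a,j}\le(j+3)+1+\sum_a\phi_a.
\]
When $z_a>0$ we have $z_a\le e^{z_a^2/4}$ and $z_a^2\le\eta_{a,j}^2-(j+3)^2$. Together with $e^x\le1+xe^x$, this gives
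\[
\E e^{s\phi_a}\le1+s2^{j+1}\beta_a\,\E\bigl[z_ae^{z_a^2/4}\bigr]\le1+7s\,2^{j+1}\beta_ae^{-(j+3)^2/2}\le e^{s\beta_a}.
\]
By independence and Markov's inequality, $\Pr(\sum_a\phi_a>j+3)\le e^{-s(j+1)}$. These probabilities sum to at most $2e^{-s}$, which proves \eqref{eq:event}.

\medskip\noindent\textbf{Step 3: The two guarantees.}
Work on the event \eqref{eq:event}. The vector $\alpha(Q)$ belongs to every $\Lambda_j$. Bound the error of each probe at its current level by the sum of its errors over all levels. Then \eqref{eq:bias}, \eqref{eq:eta} and \eqref{eq:event} give $|\hat d_t(Q)-d(Q)|\le C_0\eps$ for every $t$.

Next, let $\lambda_{a,j}$ be the total usage added to probe $a$ in rounds when its level is $j$. At the start of the last such round, $U_a\le2^jm_a/m$. That round adds at most $1/t_{\max}\le m_a/m$. Thus $\lambda_{a,j}\le2^{j+1}\beta_a$. Also $\lambda_{a,j}$ is at most the final value of $U_a$, so $(\lambda_{a,j})_a\in\Lambda_j$ by Step~1. Therefore
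\[
\frac1{t_{\max}}\sum_t\E_{P\sim p_t}|\hat d_t(P)-d(P)|\le C_1\eps+16C_1\eps\sum_j2^{-j/2}\sum_a\lambda_{a,j}(\eta_{a,j}+\eta'_{a,j})\le C_0\eps.\qedhere
\]
\end{proof}

\subsubsection{Lemma \ref{lem:robust} with Proof}

The construction is due to \citet{devroye}. We prove the form that we need.

\begin{lemma}[Mean estimation with a known variance bound]
\label{lem:robust}
Given $n\ge3$ i.i.d.\ samples with mean $\theta$ and variance at most a known $v$, there is an estimator with $|\hat\theta-\theta|=16\sqrt{v/n}\,(\eta+\eta')$, where $\eta,\eta'\ge0$, $\E e^{\eta^2/2}\le7$ and $\E\eta'\le e^{-n}$.
\end{lemma}
\begin{proof}
For $k=1,\dots,n$, let $M_k$ be a median of the means of $k$ disjoint blocks of size $\lfloor n/k\rfloor\ge n/(2k)$. Let $x\ge1$. A block mean is farther than $8x\sqrt{kv/n}$ from $\theta$ with probability at most $1/(32x^2)$. Hence
\begin{equation}
\label{eq:mom}
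\Pr\bigl(|M_k-\theta|>8x\sqrt{kv/n}\bigr)\le2^k(32x^2)^{-k/2}\le e^{-k}x^{-k}.
\end{equation}
Let $I_k$ be the closed interval with center $M_k$ and radius $8\sqrt{kv/n}$. Let $\hat\theta$ be the midpoint of $\bigcap_{i\ge k}I_i$ for the least $k$ that makes this set nonempty. Put $Y=|\hat\theta-\theta|/(16\sqrt{v/n})$, $\eta=\min\{Y,\sqrt n\}$ and $\eta'=Y-\eta$.

For each $k\le n$, with probability at least $1-2e^{-k}$ we have $\theta\in I_i$ for all $i\ge k$. In that case $\hat\theta\in I_k$ and $Y\le\sqrt k$. So $\Pr(\eta^2>x)\le2e^{1-x}$ for all $x\ge0$, which gives $\E e^{\eta^2/2}\le1+2e<7$. Finally, $\hat\theta\in I_n$ always, so $Y>x\sqrt n$ with $x\ge1$ implies $|M_n-\theta|>8x\sqrt v$. By \eqref{eq:mom}, $\E\eta'\le\sqrt n\,e^{-n}/(n-1)\le e^{-n}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pac}}
\begin{proof}
The query count follows from Theorem~\ref{thm:audit}. Apply that theorem to the first run, with $Q$ a minimizer of $\mu$ on $\cF$. Since $\hat d_t(P_t)\le\hat d_t(Q)$,
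\[
0\le\mu(P_t)-\mu(Q)\le|\hat d_t(P_t)-d(P_t)|+|\hat d_t(Q)-d(Q)|.
\]
Except with probability $\delta/3$, the right side averages to at most $2C_0\eps$. Then at least half of the rounds have $\mu(P_t)-\mu(Q)\le4C_0\eps$. Except with probability $2^{-k}\le\delta/3$, one of them supplies a candidate.

The candidates are fixed before the second run. By Theorem~\ref{thm:audit} and a union bound, that run estimates all of them to within $C_0\eps$, except with probability $\delta/3$. Hence $\mu(\widehat P)-\mu(Q)\le6C_0\eps$.

For the remaining claims, run \textsc{Find}$(\cP,\eps/(6C_0),\delta)$ and use Lemma~\ref{lem:rho}. The function $\Gamma$ is nondecreasing, and in \eqref{eq:minimax} we have $\Gamma(\eps)\le|E|\le\ell\Sigma^2/\eps^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:witness}}
\begin{proof}
The map $w\mapsto\|y\|_w^2$ is finite and convex on $w>0$, by convexity of the matrix inverse. A large $w$ satisfies all constraints strictly. By Lagrange duality under Slater's condition, there are multipliers $\lambda_{PQ}\ge0$, indexed by pairs of distinct paths of $\cG$, with
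\[
\rho(\cG,\eps)\le\cost(w)+\sum_{P\ne Q}\lambda_{PQ}\bigl(\|x_P-x_Q\|_w^2-\eps^2\bigr)\qquad\text{for all }w>0.
\]
Take $q$ proportional to $\lambda$. If $\lambda=0$, any distribution on such pairs will do.
\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}
\begin{proof}
Put $C_2=39C_0$, $\cP_i=\{P\in\cP:\Delta_P\le C_2\eps_i\}$ and $\rho_i=\rho(\cF_i,\eps_i)$.

\medskip\noindent\textbf{Step 1: Correctness.}
Suppose $P^\star\in\cF_i$. Except with conditional probability $2\delta_i$, Theorem~\ref{thm:pac} gives $\Delta_{P_0}\le6C_0\eps_i$, and the conclusions of Theorem~\ref{thm:audit} hold in line~4 with $Q=P^\star$. Since $d(P^\star)\le0$, it follows that $P^\star\in\cF_{i+1}$. As $\sum_i2\delta_i<\delta$, these events hold in all phases with probability at least $1-\delta$. We assume this from now on. In particular, the algorithm can only return $P^\star$.

\medskip\noindent\textbf{Step 2: Progress in one phase.}
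Suppose the algorithm does not stop in phase $i$. Every $\cG_t$ contains $P_0$, so every $\cG_t$ then has at least two paths. By Theorem~\ref{thm:audit}, some round $t$ has
\[
\E_{(P,Q)\sim q_t}\bigl[|\hat d_t(P)-d(P)|+|\hat d_t(Q)-d(Q)|\bigr]\le2C_0\eps_i.
\]
With $q_t$-probability at least $15/16$, both errors are at most $32C_0\eps_i$. A path $P\in\cG_t$ with such an error has $\Delta_P=d(P)+\Delta_{P_0}\le(1+32+6)C_0\eps_i$. So $q_t$ gives mass at least $15/16$ to pairs from $\cP_i$. These pairs consist of distinct paths, and hence
\begin{equation}
\label{eq:continue}
\Delta\le C_2\eps_i.
\end{equation}

Let $w>0$ be feasible for $\rho(\cF_i,\eps_i)$, and let $w'$ be feasible for $\rho(\cP_i,\eps_i/4)$. Put $w''=w'+w/2$. Then $\|x_P-x_Q\|_{w''}^2$ is at most $\eps_i^2/16$ for pairs from $\cP_i$, and at most $2\eps_i^2$ for all pairs from $\cF_i$. Its mean under $q_t$ is at most $3\eps_i^2/16\le(\eps_i/2)^2$. The witness property and $\cF_{i+1}\subseteq\cG_t$ give $\rho_{i+1}\le\cost(w'')$. Taking infima,
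\begin{equation}
\label{eq:recursion}
\rho_{i+1}\le\tfrac12\rho_i+\rho(\cP_i,\eps_i/4).
\end{equation}

\medskip\noindent\textbf{Step 3: Summing over phases.}
By \eqref{eq:continue}, the algorithm stops in a phase $I$ with $I=0$ or $\eps_I\ge\Delta/(2C_2)$. In particular $I+1\le CR$. By Theorems~\ref{thm:audit} and~\ref{thm:pac},
\[
T_\delta\le C\Bigl(D+\log\frac R\delta\Bigr)\sum_{i=0}^I\bigl(\rho_i+\Gamma(\eps_i)\bigr).
\]
Lemma~\ref{lem:rho} and the condition on $\eps_0$ bound the $i$th summand by $3\ell\Sigma^2/\eps_i^2$. This geometric series gives \eqref{eq:worst}. Summing \eqref{eq:recursion} gives $\sum_{i\le I}\rho_i\le2\rho_0+2\sum_{i<I}\rho(\cP_i,\eps_i/4)$, and Lemma~\ref{lem:scales} then gives \eqref{eq:instance}.
\end{proof}

\subsubsection{Lemma \ref{lem:scales} with Proof}

\begin{lemma}[Summation over scales]
\label{lem:scales}
For every integer $I\ge0$,
\[
\sum_{i<I}\rho(\cP_i,\eps_i/4)\le C\min\{I,\log(2\ell)\}\,H_{CB}(\mu).
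\]
\end{lemma}
\begin{proof}
Put $g=25(C_1C_2+1)$. Let $w^\circ>0$ be feasible for $H_{gB}(\mu)$, and let $w=g^2w^\circ$. Then $\|y\|_{w,B}=\|y\|_{w^\circ,gB}/g$. Apply Theorem~\ref{thm:probes} to $w$ with $\cF=\cP$ and $P_0=P^\star$, so that $r_P\le\Delta_P/g$. For scale $i$, discard the imprecise probes and cap the very precise ones:
\[
\omega_a^i=\min\Bigl\{\omega_a,\frac{g^2\ell^2}{\eps_i^2}\Bigr\}\,\mathbf 1\Bigl\{\omega_a\ge\frac1{\ell\eps_i^2}\Bigr\},
\qquad w^i=\sum_a\omega_a^i\pi_a.
\]

\medskip\noindent\textbf{Step 1: The design $w^i$ is feasible.}
By the triangle inequality, it suffices to show $\|y_P\|_{w^i}\le\eps_i/8$ for $P\in\cP_i$. Suppose instead that $y_P^\top u>\eps_i/8$ for some $u$ with $\sum_ew^i_eu_e^2+\|u\|_*^2\le1$. We first replace $u$ by a bounded vector. The function
\[
\chi(t)=\sum_e(y_P)_e\bigl(\mathbf 1\{0<t<u_e\}-\mathbf 1\{u_e<t<0\}\bigr)
\]
is integer-valued and has integral $y_P^\top u$. So there is a measurable set $J\subseteq\{\chi\ge1\}$ with $\int_J\chi=\eps_i/8$, and its length is at most $\eps_i/8$. Put $v_e=\int_0^{u_e}\mathbf 1_J(t)\,dt$. Then $y_P^\top v=\eps_i/8$, $|v_e|\le\min\{|u_e|,\eps_i/8\}$ and $|v_e-v_f|\le|u_e-u_f|$. It follows that $\|v\|_*\le1$ and $\sum_a\omega_a^i(\pi_a^\top v)^2\le1$. By Theorem~\ref{thm:probes}(iii),
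\[
\frac{\eps_i}8\le C_1r_P+\frac{\eps_i}8\sum_{a:\,\omega_a^i=0}|c_a(P)|+\Bigl(\sum_{a:\,\omega_a^i>0}\frac{c_a(P)^2}{\omega_a^i}\Bigr)^{1/2}.
\]
A discarded probe has $\sqrt{\omega_a}<1/(\sqrt\ell\,\eps_i)$. The middle inequality of Theorem~\ref{thm:probes}(iv) therefore bounds the first sum by $C_1r_P/\eps_i$. A retained probe has $1/\omega_a^i\le1/\omega_a+\eps_i^2/(g\ell)^2$. The other two inequalities therefore bound the square root by $C_1r_P+3\eps_i/g$. Since $r_P\le C_2\eps_i/g$, the right side is at most $3(C_1C_2+1)\eps_i/g<\eps_i/8$, a contradiction.

\medskip\noindent\textbf{Step 2: Each probe is charged at few scales.}
Fix $a$. At most $1+\log_4(g^2\ell^3)$ indices $i$ satisfy $1/\ell\le\omega_a\eps_i^2\le g^2\ell^2$, and each has $\omega_a^i=\omega_a$. The indices with $\omega_a\eps_i^2>g^2\ell^2$ contribute a geometric series with sum at most $\frac43\omega_a$. All other indices contribute zero. Also $\omega_a^i\le\omega_a$ for every $i$. Hence $\sum_{i<I}\omega_a^i\le C\min\{I,\log(2\ell)\}\,\omega_a$. By Theorem~\ref{thm:probes}(i),
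\[
\sum_{i<I}\cost(w^i)\le C\min\{I,\log(2\ell)\}\cdot2g^2\cost(w^\circ).
\]
Take the infimum over $w^\circ$, and note that $H_B(\mu)$ is nondecreasing in $B$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We may assume $\E T<\infty$. Let $n_e$ be the number of queries of edge $e$. The Kullback--Leibler divergence from the law of the run under $\mu$ to its law under $\mu+h$ is $\sum_e\E_\mu[n_e]h_e^2/(2\sigma_e^2)$. It is at least the binary divergence between the two probabilities of any event determined by the run \citep[Lemma~1]{kaufmann}. Put $\bar w_e=\E_\mu[n_e]/(\sigma_e^2\log(1/(4\delta)))$. If some event has probability at least $1/2$ under $\mu$ and at most $\delta$ under $\mu+h$, the binary divergence is at least $\frac12\log(1/(4\delta))$, and so
\begin{equation}
\label{eq:change}
\sum_e\bar w_eh_e^2\ge1.
\end{equation}
Since $\E_\mu T=\cost(\bar w)\log(1/(4\delta))$, parts (a) and (b) follow once $\bar w$ is shown to be feasible.

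\paragraph{Part (a).}
Suppose $\|x_P-x_Q\|_{\bar w}>2\eps$. Then some $h$ has $\sum_e\bar w_eh_e^2+\|h\|_*^2<1$ and $(x_P-x_Q)^\top h>2\eps$. Both $\mu'+h$ and $\mu'-h$ are admissible, and no path is $\eps$-optimal for both. For one of the two, the event that the output is not $\eps$-optimal for it has probability at least $1/2$ under $\mu=\mu'$. This contradicts \eqref{eq:change}.

\paragraph{Part (b).}
Suppose $\|x_P-x_{P^\star}\|_{\bar w,B/2}>\Delta_P$. The vectors $h$ with $\sum_e\bar w_eh_e^2+4\|h\|_*^2<1$ and $(x_{P^\star}-x_P)^\top h>\Delta_P$ form a nonempty open set. Choose one for which $\mu+h$ has a unique optimum. That optimum is not $P^\star$, and $\|b^\star+h\|_L\le B$. The event that the output is $P^\star$ then contradicts \eqref{eq:change}.

\paragraph{Part (c).}
Since $W=0$, every mean vector is admissible, and we may take $\mu'=0$. Average the constraints of $\rho(\cP,2\eps)$ over all pairs of edge-disjoint paths. This gives $(2/k)\sum_e1/w_e\le4\eps^2$. By Cauchy--Schwarz, $\rho(\cP,2\eps)\ge\ell\Sigma^2/(2\eps^2)$, so part (a) yields the term with $\log(1/\delta)$.

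For the other term, put $g=8\eps/\ell$ and draw an instance at random. Independently in each bundle $i$, let $J_i=1$ with probability $1/2$, and otherwise let $J_i$ be uniform on $\{2,\dots,k\}$. Edge $1$ has mean $-g$. If $J_i\ne1$, edge $J_i$ has mean $-2g$. All other means are zero. Choosing an edge other than $J_i$ loses at least $g$. Hence the expected fraction of bundles with a wrong choice is at most $1/8+\delta\le1/4$.

For $j\ge2$, let $v_{ij}$ be the total variation distance between the laws of the run given $J_i=1$ and given $J_i=j$. The probability of a wrong choice in bundle $i$ is at least $\frac12\bigl(1-\frac1{k-1}\sum_jv_{ij}\bigr)$. So the average of $v_{ij}$ over $i$ and $j$ is at least $1/2$. Let $n_{ij}$ count the queries of edge $j$ in bundle $i$. By Pinsker's inequality and convexity of the divergence,
\[
v_{ij}^2\le g^2\,\E[n_{ij}\mid J_i=1]/\sigma^2\le2g^2\,\E[n_{ij}]/\sigma^2.
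\]
Averaging gives $\frac14\le2g^2\E T/(\sigma^2\ell(k-1))$. Thus $\E T\ge\ell^2\Sigma^2/(1024\eps^2)$ for the random instance, and hence for some fixed one. The larger of the two bounds is at least their average, which proves (c).
\end{proof}

\end{document}
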